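# Novel Word Detection beyond Co-occurrences: Sharp Rates through Reweighted Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the cross-document frequency pattern of a word says more about its novelty than its co-occurrence counts do. It does, by a polynomial factor. Suppose that every non-novel word owes at least a fraction $\epsilon$ of its occurrences to topics other than its main one. Existing guarantees for finding the exact set of novel words need order $\epsilon^{-2}$ occurrences per word. We determine the optimal number under a symmetric Dirichlet prior with parameter $\alpha$, jointly in $\epsilon$, the document length, the vocabulary size $W$ and the mass of the novel words. For $\alpha<1$ and long enough documents it is of order $\epsilon^{-1-\alpha}\log W$. The optimal algorithm does not know the prior and runs in nearly linear time after one SVD. It projects words onto directions that favor documents from which a topic is absent. We also prove that methods based on the co-occurrence matrix, or on co-occurrence tensors of any fixed order, cannot attain the optimal rate.

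## 1. Introduction

A corpus consists of $M$ independent documents over a vocabulary of $W$ words. The columns of the $W\times K$ matrix $\beta$ are the word distributions of $K\ge2$ topics. A document is generated by drawing a weight vector $\theta$ from an unknown prior, and then $N$ iid words from $\beta\theta$. The $W\times M$ matrix of word counts is $X$.

Write $a=\mathbb E\theta$ and $R=\mathbb E\theta\theta^\top$. Word $i$ has row $\beta_i$ and overall frequency $\mu_i=\beta_ia$. A fraction $\widetilde\beta_{ik}=\beta_{ik}a_k/\mu_i$ of its occurrences comes from topic $k$.

**Definition 1 (Separability with a margin).** The novel words of topic $k$ form the set $\mathcal C_k=\{i:\widetilde\beta_{ik}=1\}$. The matrix $\beta$ is $(\epsilon,\tau)$-separable if, for every $k$,
$$\sum_{i\in\mathcal C_k}\beta_{ik}\ge\tau\qquad\text{and}\qquad \widetilde\beta_{ik}\le1-\epsilon\ \text{ for all } i\notin\mathcal C_k .$$

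The task is to recover $\mathcal C_1,\dots,\mathcal C_K$ exactly, up to the order of the topics. Let $\eta>0$ be a lower bound on all $\mu_i$. We measure the sample size by
$$n=MN\eta,$$
a lower bound on the expected number of occurrences of each word. Throughout, $4\le N\le W$ and $0<\epsilon,\tau\le1/4$.

Ding, Rohban, Ishwar and Saligrama (2013) approached this task with data dependent projections (DDP) and random projections (RP). They represent a word by its pattern across documents, and they suggest that the supports of these patterns make the representation more robust than co-occurrence statistics. However, DDP and RP can both be simulated from co-occurrence counts (Proposition 2). This leaves a question: **do cross-document patterns actually reveal more about novelty than co-occurrences do?**

The answer depends on how often a topic is nearly absent from a document. For the prior $\mathrm{Dir}(\alpha,\dots,\alpha)$ with $\alpha<1$, and a fixed number of well-conditioned topics, we show that
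$$n\asymp\frac{\log W}{\epsilon^2}\,(\epsilon+\rho)^{1-\alpha},\qquad \rho:=\min\Big\{\frac1{\tau N},\frac1{\sqrt N}\Big\},\tag{1}$$
is necessary and sufficient. Co-occurrence methods lose the whole factor $(\epsilon+\rho)^{1-\alpha}$ in the two regimes covered by Theorem 3. For $\alpha=0.1$, the value in the synthetic experiments of Ding et al., the dependence on the margin improves from $\epsilon^{-2}$ to as little as $\epsilon^{-1.1}$. For $\alpha>1$ there is no gain beyond constants.

## 2. Related Work

Separability was introduced by Donoho and Stodden (2004). Arora et al. (2012, 2013) used it to learn topics from the co-occurrence matrix. Ding et al. (2013) proved exact recovery of all novel words, and Ding, Ishwar and Saligrama (2015) identified the weakest conditions on the prior for consistency.

Bing, Bunea and Wegkamp (2020) and Ke and Wang (2024a,b) obtained minimax rates for estimating $\beta$ in $\ell_1$. Their word-level estimates come from second moments and have errors of order $M^{-1/2}$. The sharpest bound we know for short documents is Theorem 2 of Ke and Wang (2024b). When $\eta\asymp1/W$, it locates every word in the topic simplex to within $O(\sqrt{\log M/n})$. It therefore resolves a margin $\epsilon$ once $n\gtrsim\epsilon^{-2}\log M$. The lower bounds in these papers concern the $\ell_1$ loss and do not apply to deciding novelty.

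Rates faster than $n^{-1/2}$ are classical when Fisher information is infinite (Ibragimov and Has'minskii, 1981). Mixture proportions are commonly estimated from regions where one component vanishes (Blanchard, Lee and Scott, 2010). Chen et al. (2023) discuss non-regular boundary estimation in topic models without novel words.

Our algorithm uses several known tools: document splitting and regression on two independent copies (Arora et al., 2012; Ding et al., 2013), normalized singular vectors (Ke and Wang, 2024a), inverse-variance weighting of instruments (Chamberlain, 1987), and medians over bins. One of our lower bounds combines moment matching with a limit theorem, in the spirit of Valiant and Valiant (2011).

**Major Differences:** The informative region here is a thin layer of documents whose weights are hidden. Finding the layer requires nearly novel words, and finding those words at the optimal rate requires the layer. We resolve this circularity at no cost in the rate and determine how thin a layer $N$ words can reveal. We also give lower bounds for all co-occurrence methods, regardless of their running time.

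**Organization:** Section 3 describes the geometry, Section 4 the algorithm, and Section 5 the guarantees. Complete proofs are in the Supplementary Materials.

## 3. Topic Geometry

The following picture motivates our definitions. A novel word of topic $k$ occurs in a document at a rate proportional to $\theta_k$. For a slightly impure word the rate is proportional to $\theta_k+\epsilon\,b^\top\theta_{-k}$ for some $b\ge0$, where $\theta_{-k}$ omits coordinate $k$. The relative difference is largest near the face $\theta_k=0$.

A document can be placed near this face in two ways. Counting its novel words gives precision $1/(\tau N)$. A linear estimate from all of its words gives precision $1/\sqrt N$. This explains $\rho$ in (1).

The information available at precision $t$ is measured by
$$h(t)=\min_k\ \lambda_{\min}\Big(\mathbb E\,\frac{\theta_{-k}\theta_{-k}^\top}{\theta_k+t}\Big).$$

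**Proposition 1.** *If $R\succeq\lambda I$, then $h(t)$ is nonincreasing, $t\,h(t)$ is nondecreasing, and $\lambda/(1+t)\le h(t)\le1/t$. Under $\mathrm{Dir}(\alpha,\dots,\alpha)$, for $0<t\le1$,*
$$h(t)\asymp\mathbb E\frac1{\theta_1+t}\asymp\begin{cases}t^{\alpha-1},&\alpha<1,\\ \log(e/t),&\alpha=1,\\ 1,&\alpha>1,\end{cases}$$
*with constants depending on $K$ and $\alpha$.*

**Proof.** The first claims hold for each unit quadratic form in the definition of $h$. Under the Dirichlet prior, $\theta=(s,(1-s)\psi)$, where $s\sim\mathrm{Beta}(\alpha,(K-1)\alpha)$ and $\psi$ is an independent Dirichlet vector. Hence
$$h(t)=\lambda_{\min}(\mathbb E\psi\psi^\top)\;\mathbb E\frac{(1-s)^2}{s+t}.$$
The region $s>1/2$ contributes $O(1)$. On $s\le1/2$ the density is of order $s^{\alpha-1}$. ∎

**Definition 2.** For each set of $r$ positions in a document, tabulate how many documents show each $r$-tuple of words at those positions. A method has *order $r$* if its output is a possibly randomized function of these tables.

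Any function of $XX^\top$ has order two, and third-moment tensor methods have order three.

**Proposition 2.** *DDP and RP have order two.*

**Proof.** DDP splits each document in two, and uses only the cross-product and the row sums of the two count matrices. By exchangeability the split may be taken as fixed. These statistics are then sums of table entries.

RP returns the largest and smallest coordinates of $\widetilde Xd$, where $\widetilde X$ is $X$ with normalized rows and $d$ is isotropic. We may take $d$ to be standard Gaussian. Given $X$, the vector $\widetilde Xd$ has law $\mathcal N(0,\widetilde X\widetilde X^\top)$, which the tables determine. ∎

## 4. Proposed Algorithm

The algorithm takes $K$, $\epsilon$ and a failure probability $\delta\in(0,1)$ as input. It needs neither the prior nor $\tau$. It has three steps, of which the last two are repeated.

**(1) Embedding:** Map words, and hence documents, to $\mathbb R^K$.

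**(2) Reweighting:** Use the current candidates for $\mathcal C_k$ to estimate $\theta_k$ in fresh documents. Weight each document by roughly $1/(\theta_k+t)$.

**(3) Pruning:** Relocate the candidates by weighted regression, and discard those that are visibly not extreme.

Split every document into four disjoint parts of $L=\lfloor N/4\rfloor$ words, with frequency vectors $x^{(1)},\dots,x^{(4)}$. The parts are independent given $\theta$.

### 4.1 Embedding

**Algorithm 1.** Use the first $\lfloor M/2\rfloor$ documents.

1. Let $\hat\mu$ be the average of $x^{(1)}$, and let $\hat D=\mathrm{diag}(\hat\mu)$.
2. In each document, pair the words of parts 1 and 2 position by position. Let $\hat P$ be the $W\times W$ empirical distribution of all these pairs.
3. Let $U$ hold the top $K$ left singular vectors of $\hat D^{-1/2}\hat P\hat D^{-1/2}$. Put $f(i)=U_i^\top/\|U_i\|$, with $f(i)=0$ if the row $U_i$ is zero.
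4. Put $\bar y=\sum_i\hat\mu_if(i)$.

For each remaining document, write $y^{(p)}=\sum_ix^{(p)}_if(i)\in\mathbb R^K$.

### 4.2 Reweighting and Pruning

Let $\epsilon_j=2^{-j-2}$, and let $J$ be the first index with $\epsilon_J\le\epsilon/2$. Give round $j\in\{0,\dots,J\}$ its own batch of $\lfloor\frac M6(\frac23)^{J-j}\rfloor$ unused documents. Divide this batch into
$$b_j=\lceil8\log(2^{J-j+2}KW/\delta)\rceil$$
equal bins, discarding any remainder.

**Algorithm 2.** Start with $S_k=\{1,\dots,W\}$ for all $k$. For $j=0,\dots,J$ and each $k$:

1. *Weights.* If $j=0$, set $g=0$ and $t=1$. Otherwise let $\hat\mu(S_k)=\sum_{i\in S_k}\hat\mu_i$.
   - If $\hat\mu(S_k)\ge N^{-1/2}$, set $g=\sum_{i\in S_k}x_i^{(4)}/\hat\mu(S_k)$ and $t=\epsilon_j+1/(N\hat\mu(S_k))$.
   - If not, set $g=\hat v_iy^{(4)}$ and $t=\epsilon_j+N^{-1/2}$, using the previous round's estimate $\hat v_i$ for any one $i\in S_k$.

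   Each document receives the weight $w=1/(|g|+t)$.
2. *Regression.* For each $i\in S_k$ and each bin, compute the row vector
$$\hat c_i=\Big(\sum w\,x_i^{(1)}y^{(3)\top}\Big)\Big(\sum w\,y^{(2)}y^{(3)\top}\Big)^{-1},$$
summing over the documents in the bin. Let $\hat v_i$ be the coordinatewise median over bins of $\hat c_i/(\hat c_i\bar y)$. Undefined values are set to zero.
3. *Directions.* In round 0 only, apply the successive projection algorithm (Section A.1) to all the $\hat v_i$. The $K$ selected vectors form the rows of $\hat V$. Define $\pi_k(v)=(v\hat V^{-1})_k$.
4. *Pruning.* Keep those $i\in S_k$ for which $\pi_k(\hat v_i)\ge\max_{i'\in S_k}\pi_k(\hat v_{i'})-\epsilon_j/2$.

Output $S_1,\dots,S_K$.

The first factor of $\hat c_i$ projects the cross-document pattern of word $i$ onto $K$ data dependent directions. Unlike the directions of DDP, these are nonlinear in the word counts.

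**Proposition 3.** *Apart from one rank-$K$ SVD of a matrix with at most $MN$ nonzero entries, the running time is*
$$\mathrm{poly}(K)\cdot O\Big(MN+W\log\frac1\epsilon\,\log\frac W{\epsilon\delta}\Big).$$

**Proof.** Each document is used in one batch, at cost $N\,\mathrm{poly}(K)$. Each bin costs a further $W\,\mathrm{poly}(K)$, and there are $\sum_jb_j$ bins. ∎

## 5. Statistical Complexity Analysis

We assume that the prior and the topics are well conditioned.

**(P1)** $R\succeq\lambda I$ for some $\lambda>0$.

**(T1)** $\beta^\top\mathrm{diag}(\mu)^{-1}\beta\succeq\sigma I$ for some $\sigma>0$.

Let $\mathcal B$ be the class of $(\epsilon,\tau)$-separable matrices that satisfy (T1) and $\min_i\mu_i\ge\eta$. Taking $\tau=\eta$ allows a single rare novel word per topic. The diagonal dominance condition (P2) of Ding et al. (2013) is not needed.

### 5.1 Novel Word Detection

**Theorem 1.** *There is a constant $C_1=C_1(K,\lambda,\sigma)$ such that, for every prior satisfying (P1) and every $\beta\in\mathcal B$, Algorithms 1 and 2 recover $\mathcal C_1,\dots,\mathcal C_K$ with probability at least $1-\delta$ whenever*
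$$n\ge\frac{C_1\log(W/\delta)}{\epsilon^2\,h(\epsilon+\rho)}.$$

*Proof Sketch.* If the candidates have impurity $O(\epsilon_j)$, the weights behave like $1/(\theta_k+t)$ with $t=O(\epsilon_j+\rho)$. Weighting divides the variance of the off-topic regression coefficients by $h(t)$. Each round halves the impurity, and the last round dominates the cost. See Sections A.2–A.4. ∎

Since $h(\epsilon+\rho)\ge\lambda/2$, this requirement is never worse than order $\epsilon^{-2}\log(W/\delta)$.

### 5.2 Optimality

In the rest of Section 5 the prior is $\mathrm{Dir}(\alpha,\dots,\alpha)$ and may be known to the method. We assume
$$W\ge W_0(K,\alpha),\qquad \eta\le\frac1{8KW},\qquad \sigma\le\frac1{9K}.$$
The constant $c_1>0$ depends only on $K$ and $\alpha$.

**Theorem 2.** *If*
$$n\le\frac{c_1\log W}{\epsilon^2\,h(\epsilon+\rho)},$$
*then every method fails with probability at least $1/2$ on some $\beta\in\mathcal B$.*

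*Proof Sketch.* We hide one novel word among about $\sqrt W$ words of impurity $\epsilon$. A document with $\theta_1<\rho$ is statistically comparable to one with $\theta_1\approx\rho$, which limits the information it carries. See Section A.5. ∎

### 5.3 Limits of Co-occurrence Methods

**Theorem 3.**

*(a) Fix $N,W,\eta,\tau$ and $2\le r\le N$. For all sufficiently small $\epsilon$, every method of order $r$ fails with probability at least $1/3$ on some $\beta\in\mathcal B$ whenever*
$$n\le\frac{c_1\log W}{\epsilon^2\,h(r^{-2})}.$$

*(b) Fix $N,W,\tau$ and $\epsilon$ with $1/N\le\epsilon\le c_1$. For all sufficiently small $\eta$, every method that sees only $XX^\top$ fails with probability at least $1/3$ on some $\beta\in\mathcal B$ whenever $n\le c_1\epsilon^{-2}\log W$.*

*Proof Sketch.* Polynomials of degree less than $r$ cannot concentrate on a layer much thinner than $r^{-2}$. This lets us replace each hard model by a less informative one with the same moments, which gives (a). For (b), the co-occurrence matrix retains only the sum of the contexts of a rare word, and summation hides the few revealing contexts. See Section A.6. ∎

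Combining Theorems 1–3 with Proposition 1 answers our question.

**Theorem 4.** *Let $\alpha<1$, and fix $K$ and $\sigma$.*

1. *The sample complexity of novel word detection is given by (1).*
2. *If $\rho\le\epsilon\le c_1$, it is of order $\epsilon^{-1-\alpha}\log W$. For sufficiently small $\eta$, methods based on $XX^\top$ need order at least $\epsilon^{-2}\log W$.*
3. *For sufficiently small $\epsilon$, methods of order $r$ need at least a constant times $(r^2\rho)^{\alpha-1}$ times as many documents as Algorithm 2.*

For constant $\tau$, the last factor is of order $(N/r^2)^{1-\alpha}$. A moment method then needs order $r\gtrsim\sqrt N$ to be optimal.

## 6. Conclusion and Discussion

The table gives the required number of occurrences per word, divided by $\log W$, under a Dirichlet prior with $\alpha<1$.

| Information used | $\epsilon\ge\rho$ | $\epsilon\to0$ | Status |
|---|---|---|---|
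| Cross-document patterns, $\tau\asymp1$ | $\epsilon^{-1-\alpha}$ | $\epsilon^{-2}N^{-(1-\alpha)}$ | Sharp |
| Cross-document patterns, $\tau\le N^{-1/2}$ | $\epsilon^{-1-\alpha}$ | $\epsilon^{-2}N^{-(1-\alpha)/2}$ | Sharp |
| Co-occurrence matrix | $\epsilon^{-2}$ for small $\eta$ | $\epsilon^{-2}$ | Lower bound |
| Co-occurrences of order $r$ | Not treated | $\epsilon^{-2}r^{-2(1-\alpha)}$ | Lower bound |

The intuition of Ding et al. about support patterns is therefore correct for sparse priors, although DDP and RP do not exploit it. The strongest evidence that a word is novel lies in the documents from which its topic is missing.

The results have limits. We have not optimized the dependence on $K$, $\lambda$ and $\sigma$, and we report no experiments. Theorem 1 holds for all priors satisfying (P1), but the matching lower bound is proved only for symmetric Dirichlet priors. The thresholds on $\epsilon$ and $\eta$ in Theorem 3 are not quantified.

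# Supplementary Materials

## A. Proofs

### A.1 Conventions and Cited Results

The positive constants $c,C$ may change between lines. They depend on $K,\lambda,\sigma$ in Sections A.2–A.4, and on $K,\alpha$ afterwards.

Since $N\le W\le1/\eta$, we have $N\eta\le1$. Condition (P1) gives $a_k\ge R_{kk}\ge\lambda$, so $\beta_{ik}\le\mu_i/\lambda$.

*Matrix Bernstein (Tropp, 2012).* Consider $p$ independent $W\times W$ matrices $Z$, each with $\|Z\|$, $\|\mathbb EZZ^\top\|$ and $\|\mathbb EZ^\top Z\|$ at most $A$. Their average deviates from its mean by more than $\kappa\le1$ in operator norm with probability at most $2We^{-cp\kappa^2/A}$.

*Successive projection (Gillis and Vavasis, 2014).* This algorithm repeatedly selects the input with the longest residual and projects all residuals orthogonally to it. Let $V$ be an invertible $K\times K$ matrix with condition number $\chi$. Let the $v_i$ be convex combinations of its rows, including the rows themselves. If each input is within $\xi\le c\,\sigma_{\min}(V)/(\sqrt K\chi^2)$ of the corresponding $v_i$, then the $K$ selected inputs are within $C\chi^2\xi$ of the $K$ rows, in some order.

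### A.2 The Embedding

Put $F=\sum_if(i)\beta_i$, so that $\mathbb E[y^{(p)}\mid\theta]=F\theta$. Each column of $F$ has norm at most one.

**Lemma 1.** *If $n\ge C\log(W/\delta)$, the following hold with probability at least $1-\delta/2$. First, $\sigma_{\min}(F)\ge c$. Second, with $\bar a=F^{-1}\bar y$, all ratios $\hat\mu_i/\mu_i$ and $\bar a_k/a_k$ lie in $[3/4,5/4]$.*

**Proof.** Fix a small constant $\kappa$. Since $M\ge n$, Hoeffding's inequality shows that the sample moments of the weights in Algorithm 1 satisfy $|\hat a_k/a_k-1|\le\kappa/2$ and $\hat R\succeq\lambda I/2$.

Condition on these weights, so that all words are independent. Chernoff's bound gives $|\hat\mu_i/\mu_i-1|\le\kappa$ for all $i$.

Let $D=\mathrm{diag}(\mu)$. A pair $(i,i')$ contributes $Z=e_ie_{i'}^\top/\sqrt{\mu_i\mu_{i'}}$ to the average $D^{-1/2}\hat PD^{-1/2}$. We have $\|Z\|\le1/\eta$ and
$$\mathbb E[ZZ^\top\mid\theta]=\mathbb E[Z^\top Z\mid\theta]=\mathrm{diag}\Big(\frac{\beta_i\theta}{\mu_i}\Big)\sum_{i'}\frac{\beta_{i'}\theta}{\mu_{i'}}\preceq\frac{I}{\eta\lambda^2}.$$
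With $B=\hat D^{-1/2}\beta$, matrix Bernstein gives
$$\|\hat D^{-1/2}\hat P\hat D^{-1/2}-B\hat RB^\top\|\le2\kappa .$$
These events hold together with probability at least $1-\delta/2$.

The $(K+1)$-th singular value of the decomposed matrix is at most $2\kappa$. Hence $B^\perp=(I-UU^\top)B$ satisfies $\|B^\perp\hat RB^\top\|\le4\kappa$. Since $B^\top B\succeq\sigma I/2$, we get $\|B^\perp\|_F\le C\kappa$. Thus $B=UG+B^\perp$ with $\sigma_{\min}(G)\ge c$, and
$$\|U_i\|\le C\big(\sqrt{\hat\mu_i}+\|B_i^\perp\|\big).$$

The rows with $\|B_i^\perp\|>\sqrt{\hat\mu_i}$ contribute at most $C\kappa^2\le1/2$ to $\sum_i\|U_i\|^2$. All other rows have $\|U_i\|\le C\sqrt{\hat\mu_i}$. Since $U^\top U=I$,
$$S:=\sum_{i:U_i\ne0}\sqrt{\hat\mu_i}\,\frac{U_i^\top U_i}{\|U_i\|}\succeq cI .$$

Now $F=SG+\sum_if(i)\sqrt{\hat\mu_i}\,B_i^\perp$. By Cauchy–Schwarz, the last sum has norm at most $\|B^\perp\|_F$. So $\sigma_{\min}(F)\ge c$ when $\kappa$ is small. Finally, $\|\bar y-Fa\|\le\|\hat\mu-\mu\|_1\le\kappa$, which gives the claim about $\bar a$. ∎

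From now on we condition on this outcome. Define
$$v_i=\frac{\beta_iF^{-1}}{\beta_i\bar a},\qquad V=\mathrm{diag}(\bar a)^{-1}F^{-1},\qquad\bar\beta_{ik}=\frac{\beta_{ik}\bar a_k}{\beta_i\bar a},\qquad u_{ik}=\sum_{l\ne k}\bar\beta_{il}.$$
Then $v_i=\sum_k\bar\beta_{ik}V_k$ is a convex combination of the rows of $V$, and the singular values of $V$ lie in $[c,C]$. The impurity $u_{ik}$ is zero for $i\in\mathcal C_k$ and at least $3\epsilon/5$ otherwise.

### A.3 One Round

Call round $j$ *successful* if it ends with
$$\mathcal C_k\subseteq S_k,\qquad u_{ik}\le\epsilon_j,\qquad\|\hat v_i-v_i\|\le\epsilon_j\qquad\text{for all }k\text{ and }i\in S_k .$$
Fix a round $j$ and a topic $k$, condition on the earlier rounds, and write $\omega=\theta_k+t$.

**Lemma 2.** *If $j=0$ or round $j-1$ was successful, then*
$$\max\{\epsilon_j,1/N\}\le t\le\min\{1,C(\epsilon_j+\rho)\},\qquad\mathbb E[w\mid\theta]\ge\frac c\omega,\qquad\mathbb E[w^2\mid\theta]\le\frac C{\omega^2}.$$

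**Proof.** The case $j=0$ is immediate. For $j\ge1$,
$$t=\epsilon_j+\min\{1/(N\hat\mu(S_k)),N^{-1/2}\}\qquad\text{and}\qquad c\tau\le\hat\mu(S_k)\le1 .$$
This gives the bounds on $t$.

We have $\mathbb E[g\mid\theta]=\gamma\theta$, where $\gamma$ is either $\sum_{i\in S_k}\beta_i/\hat\mu(S_k)$ or $\hat v_iF$. For $i\in S_k$, the vector $v_iF$ has entries $\bar\beta_{il}/\bar a_l$. Its $k$-th entry lies in $[3/5,C]$, and its other entries are at most $C\epsilon_j$.

In the first case, $\gamma$ is a nonnegative combination of these vectors with total weight in $[c,C]$. In the second case, it differs from one of them by at most $\epsilon_{j-1}\le1/4$ in each entry. In both cases $c\le\gamma_k\le C$ and $|\gamma_l|\le Ct$ for $l\ne k$. Therefore
$$|\gamma\theta|+t\asymp\omega .$$

Given $\theta$, the variable $g$ is a sum of $L$ independent terms, each bounded by $Ct$. Its variance is at most $\gamma\theta/(L\hat\mu(S_k))$ in the first case and $C/L$ in the second. Both are at most $Ct\omega$.

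Thus $\mathbb E[|g|+t\mid\theta]\le C\omega$, and Jensen's inequality gives the lower bound on $\mathbb E[w\mid\theta]$. By Bernstein's inequality, $|g-\gamma\theta|$ exceeds $(|\gamma\theta|+t)/2$ with probability at most $2e^{-c\omega/t}$. Hence
$$\mathbb E[w^2\mid\theta]\le C\omega^{-2}+2t^{-2}e^{-c\omega/t}\le C\omega^{-2}.\qquad∎$$

**Lemma 3.** *For each $\kappa>0$ there is a constant $C_\kappa$ with the following property. Suppose that the conclusions of Lemma 2 hold and that $u_{ik}\le4\epsilon_j$. If a bin has $m$ documents and*
$$mN\eta\ge\frac{C_\kappa}{\epsilon_j^2\,h(t)},\tag{2}$$
*then $\|\hat c_i/(\hat c_i\bar y)-v_i\|\le\kappa\epsilon_j$ with probability at least $3/4$.*

**Proof.** Let $z^{(p)}=F^{-1}y^{(p)}$. This vector is bounded. Given $\theta$, it has mean $\theta$ and covariance at most $(C/N)I$. The error $\Delta=\hat c_iF-\beta_i$ equals $\hat\xi\hat H^{-1}$, where
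$$\hat H=\frac1m\sum w\,z^{(2)}z^{(3)\top},\qquad\hat\xi=\frac1m\sum w\,\big(x_i^{(1)}-\beta_iz^{(2)}\big)z^{(3)\top}.$$

Put $H=\mathbb E[\theta\theta^\top/\omega]\succeq\lambda I/2$ and $\zeta^{(p)}=H^{-1/2}z^{(p)}$. Then $\|\zeta^{(p)}\|\le C$, and
$$\mathbb E\frac{\|\zeta^{(p)}\|^2}{\omega}\le\mathbb E\frac{\theta^\top H^{-1}\theta}{\omega}+\frac C{Nt}=K+\frac C{Nt}\le C.\tag{3}$$

*The matrix $\hat H$.* Conditional independence of the four parts and Lemma 2 give $\mathbb E\hat H\succeq cH$. They also give
$$\mathbb E\big\|H^{-1/2}(\hat H-\mathbb E\hat H)H^{-1/2}\big\|_F^2\le\frac Cm\,\mathbb E\frac{\|\zeta^{(3)}\|^2}{\omega^2}\le\frac C{mt}.$$
By (2) and $h(t)\le1/t$, we have $mt\ge C_\kappa t^2/\epsilon_j^2\ge C_\kappa$. So $\sigma_{\min}(H^{-1/2}\hat HH^{-1/2})\ge c$ with probability at least $7/8$.

*The vector $\hat\xi$.* For $l\ne k$ we have $\beta_{il}\le C\mu_i\epsilon_j$, so $\beta_i\theta\le C\mu_i\omega$. Given $\theta$, the residual $x_i^{(1)}-\beta_iz^{(2)}$ therefore has mean zero and variance at most $C(\mu_i\omega+\mu_i^2)/N$. By (3),
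$$\mathbb E\|\hat\xi H^{-1/2}\|^2\le\frac C{mN}\Big(\mu_i+\frac{\mu_i^2}t\Big)\le\frac{C\mu_i^2}{mN\eta}.$$
The last step uses $t\ge1/N\ge\eta$.

Combining the two estimates, with probability at least $3/4$,
$$\|\Delta H^{1/2}\|\le\kappa'\mu_i\epsilon_j\sqrt{h(t)},\qquad\kappa'=C/\sqrt{C_\kappa}.$$
Since $\epsilon_j^2h(t)\le1$, this gives $\|\Delta\|\le C\kappa'\mu_i$.

*The off-topic coordinates.* Treat $\Delta$ as fixed. The definition of $h$ and the triangle inequality in $L^2$ give
$$\sqrt{h(t)}\,\|\Delta_{-k}\|\le\Big(\mathbb E\frac{(\Delta\theta)^2}\omega\Big)^{1/2}+|\Delta_k|\Big(\mathbb E\frac{\theta_k^2}\omega\Big)^{1/2}\le C\|\Delta H^{1/2}\|.$$
Thus $\|\Delta_{-k}\|\le C\kappa'\mu_i\epsilon_j$.

*Normalization.* Multiplying $\hat c_i/(\hat c_i\bar y)-v_i$ on the right by $F$ gives
$$\frac{\beta_i+\Delta}{(\beta_i+\Delta)\bar a}-\frac{\beta_i}{\beta_i\bar a}.$$
For $l\ne k$, the $l$-th entry has absolute value at most
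$$C|\Delta_l|/\mu_i+C\beta_{il}\|\Delta\|/\mu_i^2\le C\kappa'\epsilon_j .$$
The vector is orthogonal to $\bar a$, so its $k$-th entry obeys a bound of the same form. Taking $C_\kappa$ large finishes the proof. ∎

### A.4 Proof of Theorem 1

Since $\epsilon^2h(\epsilon+\rho)\le1$, Lemma 1 applies. We show by induction that every round is successful.

*The bins are large enough.* We have $\epsilon_j\asymp2^{J-j}\epsilon$. Lemma 2 gives $t\le C2^{J-j}(\epsilon+\rho)$. By Proposition 1,
$$\epsilon_j^2h(t)\ge c\,2^{J-j}\epsilon^2h(\epsilon+\rho).$$
Also $b_j\le C(1+J-j)\log(W/\delta)$, so before rounding a bin has at least $cM2^{-(J-j)}/\log(W/\delta)$ documents. Condition (2) follows when $C_1$ is large. Rounding is harmless because (2) forces $m\ge C_\kappa$.

*The estimates are accurate.* Every current candidate has $u_{ik}\le4\epsilon_j$, including in round 0. By Lemma 3 and Hoeffding's inequality, its median satisfies
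$$\|\hat v_i-v_i\|\le\sqrt K\kappa\epsilon_j\tag{4}$$
except with probability $e^{-b_j/8}$. Summed over words, topics and rounds, these failure probabilities total at most $\delta/2$.

Choose $\kappa$ small. After relabeling the topics, the successive projection guarantee gives $\|V\hat V^{-1}-I\|\le1/8$, and hence $\|\hat V^{-1}\|\le C$. For small $\kappa$, (4) also implies
$$\|\hat v_i-v_i\|\le\epsilon_j\qquad\text{and}\qquad|\pi_k(\hat v_i)-\pi_k(v_i)|\le\epsilon_j/8 .$$

*Pruning is correct.* For every word,
$$\pi_k(V_k)-\pi_k(v_i)=\sum_{l\ne k}\bar\beta_{il}\big(\pi_k(V_k)-\pi_k(V_l)\big)\ge\tfrac34u_{ik}.$$
Since $S_k$ contains a novel word, the largest observed score is within $\epsilon_j/8$ of $\pi_k(V_k)$. Every novel word is within $\epsilon_j/4$ of that score and is kept. Every kept word satisfies $\frac34u_{ik}\le\epsilon_j/2+\epsilon_j/4$. So the round is successful.

At the end, $u_{ik}\le\epsilon_J<3\epsilon/5$ on $S_k$. Therefore $S_k=\mathcal C_k$. ∎

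### A.5 Proof of Theorem 2

**The hard family.** Let $T=\lceil\sqrt W\rceil$ and $\tau'=\max\{\tau,1/(2\sqrt N)\}$. Then $\tau'\le1/4$ and $\tau'\rho\le1/N$. Build $\beta$ from four blocks:

- $K$ novel words, forming the block $\tau'I$.
- $K$ mixed words, forming the block $(I+\mathbf 1\mathbf 1^\top)/(4(K+1))$.
- $T$ test words, with rows $K\eta\,\big(1-u_i,\frac{u_i}{K-1},\dots,\frac{u_i}{K-1}\big)$.
- $W-2K-T$ filler words with identical rows, chosen so that the columns sum to one.

The test words have mass at most $1/8$ in each column, so the fillers have mass in $[3/8,3/4]$. All frequencies are at least $\eta$. Mixed and filler words have $\widetilde\beta_{ik}\le2/3$. The mixed block alone gives (T1), because $K/(4(K+1)^2)\ge1/(9K)$. Hence $\beta\in\mathcal B$ whenever every $u_i$ lies in $\{0,\epsilon\}$.

In model $j\in\{1,\dots,T\}$, set $u_j=0$ and all other $u_i=\epsilon$. In the reference model, set every $u_i=\epsilon(1-1/T)$. These models share the same fillers. Denote their word distributions given $\theta$ by $p_\theta$ and $q_\theta$, and their document laws by $P_j$ and $Q$.

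Write $\theta=(s,(1-s)\psi)$. Then
$$p_\theta-q_\theta=K\eta\epsilon\,\phi(s)\,d_j,\qquad\phi(s)=\frac{1-Ks}{K-1},\qquad d_j=\frac1T\mathbf 1_{\rm test}-e_j.\tag{5}$$
Here $|\phi|\le1$, $\|d_j\|\le1$, and the entries of $d_j$ sum to zero. Each test word has $q_\theta(i)\ge c\eta(s+\epsilon)$.

**Lemma 4.** *Let $p,q,q'$ be probability vectors with $q'>0$, and put $\|x\|_*^2=\sum_ix_i^2/q'_i$. If $\|p-q'\|_*^2$ and $\|q-q'\|_*^2$ are at most $A/N$, then*
$$\sum\frac{(p^{\otimes N}-q^{\otimes N})^2}{q'^{\otimes N}}\le(1+A)e^A\,N\,\|p-q\|_*^2 .$$

**Proof.** Let $\Delta=p-q$ and $p_x=q+x\Delta$ for $x\in[0,1]$. Then
$$\|p_x\|_*^2\le1+A/N,\qquad\langle\Delta,p_x\rangle_*^2=\langle\Delta,p_x-q'\rangle_*^2\le\|\Delta\|_*^2A/N .$$
In the tensor-product norm, the derivative of $p_x^{\otimes N}$ has squared norm
$$N\|\Delta\|_*^2\|p_x\|_*^{2N-2}+N(N-1)\langle\Delta,p_x\rangle_*^2\|p_x\|_*^{2N-4}\le(1+A)e^AN\|\Delta\|_*^2.$$
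Integrate over $x$. ∎

**Moving away from the face.** Define $\theta'=(s',(1-s')\psi)$ as follows. If $s>\rho$, put $s'=s$. Otherwise draw $s'$ independently from the law of $s$ conditioned on $[\rho/2,\rho]$.

Since $\rho\le1/2$, the law of $\theta'$ is at most $C$ times the prior. Hence $Q\ge c\,\mathbb Eq_{\theta'}^{\otimes N}$. Cauchy–Schwarz gives
$$\chi^2(P_j\|Q)\le C\,\mathbb E\sum\frac{(p_\theta^{\otimes N}-q_\theta^{\otimes N})^2}{q_{\theta'}^{\otimes N}}.$$

We apply Lemma 4 with $q'=q_{\theta'}$. By (5),
$$\|p_\theta-q_\theta\|_*^2\le\frac{C\eta\epsilon^2}{s'+\epsilon}\le\frac CN.$$
The quantity $\|q_\theta-q_{\theta'}\|_*^2$ vanishes when $s>\rho$. When $s\le\rho$, it has three contributions, each at most $C/N$:

- The novel word of topic 1 in the first block contributes at most $C\tau'\rho$.
- The test words contribute at most $CT\eta\rho\le C\rho/\sqrt W$.
- Every other probability changes by a relative amount $O(\rho)$. These contribute at most $C\rho^2$ in total.

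Since $s'\ge(s+\rho)/4$, Lemma 4 and Proposition 1 yield
$$\mathrm{KL}(P_j\|Q)\le\chi^2(P_j\|Q)\le CN\eta\epsilon^2\,h(\epsilon+\rho).$$

The $T$ models have different sets of novel words. By Fano's inequality, the average error probability is at least
$$1-\frac{Cn\epsilon^2h(\epsilon+\rho)+\log2}{\log T}\ge\frac12.\qquad∎$$

### A.6 Proof of Theorem 3

We need a form of the lattice local limit theorem.

**Lemma 5.** *Let $Q^0$ have full support on a fixed finite set, and let $\Phi$ map that set into $\mathbb Z^D$. Consider the sum of $\Phi$ over $M$ iid samples.*

*(i) Suppose that $P,P^*\to Q^0$ and $\mathbb E_P\Phi=\mathbb E_{P^*}\Phi$. Then the total variation distance between the two laws of the sum tends to zero, uniformly in $M$.*

*(ii) Under $Q^0$, replacing a fixed number of samples by fixed elements of the set changes the law of the sum by $o(1)$ in total variation as $M\to\infty$.*

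**Proof.** Part (i) is immediate along sequences with bounded $M$, so assume $M\to\infty$. After a translation and a change of lattice basis, the values of $\Phi$ include $0$ and generate $\mathbb Z^d$.

For every law that is at least $Q^0/2$, the characteristic function of $\Phi$ then has modulus at most $e^{-c'\|\xi\|^2}$ on $[-\pi,\pi]^d$. Here $c'>0$ depends only on $Q^0$ and $\Phi$.

In either part, center the two sums by a common mean and divide by $\sqrt M$. Their characteristic functions converge pointwise to the same Gaussian limit. Fourier inversion and dominated convergence show that their point probabilities differ by $o(M^{-d/2})$, uniformly over lattice points.

By Chebyshev's inequality, both laws put all but $O(A^{-2})$ of their mass on a common set of $O(A^dM^{d/2})$ points. Let $M\to\infty$, and then $A\to\infty$. ∎

**Proof of part (a).** Use the models $P_j$ and $Q$ of Section A.5. As $\epsilon\to0$, they converge to a law $Q^0=\mathbb E(q^0_\theta)^{\otimes N}$ with full support. Each test word has $q_\theta^0(i)=K\eta s$.

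For a polynomial $\varphi$, define the signed measure
$$\Gamma_j[\varphi]=K\eta\;\mathbb E\Big[\varphi(s)\sum_{\nu=1}^N(q^0_\theta)^{\otimes(\nu-1)}\otimes d_j\otimes(q^0_\theta)^{\otimes(N-\nu)}\Big].$$
It has total mass zero, and (5) gives $P_j-Q=\epsilon\Gamma_j[\phi]+O(\epsilon^2)$.

The entries of $d_j$ sum to zero, so the $N$ terms are orthogonal with respect to the weights $1/(q_\theta^0)^{\otimes N}$. Cauchy–Schwarz therefore gives
$$\sum\frac{\Gamma_j[\varphi]^2}{Q^0}\le KN\eta\;\mathbb E\frac{\varphi(s)^2}s.\tag{6}$$

Each entry of a marginal of $\Gamma_j[\varphi]$ on $r$ positions has the form $\mathbb E[\varphi(s)\Pi(s)]$, for a polynomial $\Pi$ of degree at most $r-1$. We will replace $\phi$ without changing any of these expectations.

Give the polynomials of degree at most $r-1$ the inner product $\mathbb E[s\,\Pi\,\Pi']$. Let $\Pi^*$ represent the functional $\Pi\mapsto\mathbb E[\phi\Pi]$, and put $\phi^*=s\Pi^*$. Then $\Gamma_j[\phi^*]$ and $\Gamma_j[\phi]$ have the same marginals on any $r$ positions. Moreover,
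$$\mathbb E\frac{\phi^{*2}}s=\sup_\Pi\frac{(\mathbb E\,\phi\Pi)^2}{\mathbb E\,s\Pi^2}\le\mathbb E\frac1{s+r^{-2}}\cdot\sup_\Pi\frac{\mathbb E\,(s+r^{-2})\Pi^2}{\mathbb E\,s\Pi^2}.\tag{7}$$

The orthogonal polynomial of degree $r$ for the law of $s$ is the Jacobi polynomial
$${}_2F_1(-r,\,r+K\alpha-1;\,\alpha;\,s)=1-\frac{r(r+K\alpha-1)}\alpha\,s+\cdots .$$
Its zeros are positive, and their reciprocals sum to $r(r+K\alpha-1)/\alpha$. Every zero is therefore at least $c/r^2$.

Gauss quadrature at these zeros has positive weights and is exact up to degree $2r-1$. Hence $\mathbb E\,s\Pi^2\ge cr^{-2}\,\mathbb E\,\Pi^2$, and the right side of (7) is at most $Ch(r^{-2})$.

Now define
$$P_j^*=P_j+\epsilon\big(\Gamma_j[\phi^*]-\Gamma_j[\phi]\big).$$
For small $\epsilon$ this is a probability law, although it need not be a topic model. By (6) and (7),
$$\chi^2(P_j^*\|Q)\le CN\eta\epsilon^2h(r^{-2})$$
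for all sufficiently small $\epsilon$. Under the stated bound on $n$, Fano's inequality gives average error at least $1/2$ for identifying $j$ from $M$ samples of $P_j^*$.

The tables of order $r$ have exactly the same expectations under $P_j$ and $P_j^*$. By Lemma 5(i), their laws differ by $o(1)$ as $\epsilon\to0$, uniformly in $M$. So every method of order $r$ has average error at least $1/2-o(1)$ on the models $P_j$. ∎

**Proof of part (b).** Use the hard family with independent $u_i$, each uniform on $\{0,\epsilon\}$. Consider any sequence with $\eta\to0$ and $n\le c_1\epsilon^{-2}\log W$. Thus $M=O(1/\eta)$.

*Reduction to sums of contexts.* The non-test rows of $\beta$ are within $O(\eta)$ of a fixed topic matrix $\beta^\circ$. Let $Q^\circ$ be its document law. There are three kinds of document.

- A document has two or more occurrences of test words with probability $O(\eta^2)$.
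- Given that it has none, its law is within KL divergence $O(\eta^2)$ of $Q^\circ$.
- It has exactly one, of word $i$, with probability $N\eta+O(\eta^2)$. Call its other $N-1$ words the *context*. Up to $O(\eta)$, the context is generated from $\beta^\circ$ with the tilted prior
$$(1-u_i)\,\mathrm{Dir}(\alpha\mathbf 1+e_1)+\frac{u_i}{K-1}\sum_{l>1}\mathrm{Dir}(\alpha\mathbf 1+e_l).\tag{8}$$

Since $M\eta^2\to0$, Poisson approximation gives the following description, up to $o(1)$ in total variation. Independently for each $i$, there are $\nu_i\sim\mathrm{Poisson}(n)$ documents containing test word $i$, with iid contexts. The other documents are iid from $Q^\circ$.

Let $Y_i$ be the sum of the word-count vectors of the contexts of word $i$. Form a merged corpus by replacing every test word with one fixed filler word. Then $XX^\top$ is a function of the pairs $(\nu_i,Y_i)$ and of the co-occurrence matrix of the merged corpus.

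If $M\to\infty$, Lemma 5(ii) shows that the merged matrix is asymptotically independent of the contexts, with a law that does not depend on $u$. If $M$ stays bounded, the same holds because $n\to0$.

The probability of recovering $u$ is therefore at most
$$(1-\Omega/2)^T+o(1).\tag{9}$$
Here $\Omega$ is the overlap, that is, one minus the total variation distance, of the laws of $(\nu_i,Y_i)$ under $u_i=0$ and $u_i=\epsilon$.

*A smooth component.* Reveal the total counts $Z_i\in\mathbb Z^{K-1}$ of topics $1,\dots,K-1$ in the contexts of word $i$. Given $(\nu_i,Z_i)$, the law of $Y_i$ does not depend on $u_i$. It suffices to bound the overlap for $(\nu_i,Z_i)$.

By (8), the topic counts of one context have a law of the form $(1-u_i)\Lambda+u_i\Lambda'$, where $\Lambda$ is Dirichlet-multinomial. Put $\ell=\lfloor N/(4K)\rfloor$, which is at least 2 because $N\ge1/c_1$. Define a law on $\{\ell+1,\dots,2\ell-1\}^{K-1}$ by
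$$G(z)=\prod_{k<K}\frac2\ell\sin^2\frac{\pi(z_k-\ell)}\ell .$$

On this box all $K$ topic counts are of order $N$, so $\Lambda(z)\ge cN^{-(K-1)}$. Hence $\Lambda\ge2c_0G$ for a constant $c_0>0$.

A unit shift changes $\sqrt G$ by at most $C/\ell$ in Euclidean norm. So for every integer vector $z$,
$$\sum_x\sqrt{G(x)G(x-z)}\ge1-C\|z\|_\infty^2/N^2.\tag{10}$$

*Bounding the overlap.* Split the Poisson collection of contexts into three independent collections:

1. One with intensity $c_0nG$.
2. One with intensity $n\big((1-\epsilon)\Lambda-c_0G\big)$.
3. One with intensity $n\epsilon\Lambda$ if $u_i=0$, and $n\epsilon\Lambda'$ if $u_i=\epsilon$.

Couple the two hypotheses so that all three sizes agree and the second collections coincide.

Suppose first that $n\ge C$. With probability at least $1/4$, the first collection has at least $\nu=\lceil c_0n/2\rceil$ members and the third has at most $2n\epsilon$. On this event, condition on everything except $\nu$ of the draws from $G$.

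The two conditional laws of $Z_i$ are translates of $G^{*\nu}$. They differ by an integer vector with entries at most $2n\epsilon N$ in absolute value. Split this vector into $\nu$ integer vectors whose entries have absolute value at most
$$2n\epsilon N/\nu+1\le C\epsilon N,$$
where we used $\epsilon N\ge1$.

Hellinger affinity is multiplicative over independent draws and cannot decrease under summation. By (10), the two conditional laws have affinity at least $(1-C\epsilon^2)^\nu\ge e^{-Cn\epsilon^2}$.

Overlap is jointly concave and is at least half the squared affinity. For small $c_1$ we obtain
$$\Omega\ge\tfrac18e^{-Cn\epsilon^2}\ge\tfrac18W^{-1/4}.$$
If instead $n<C$, the event $\nu_i=0$ gives $\Omega\ge e^{-C}$.

Since $T\ge\sqrt W$ and $W\ge W_0$, the bound (9) is at most $1/2+o(1)$. This proves part (b). ∎
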